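# How many derivatives survive the projection on a Dirichlet cone. Applications to obstacle and Signorini problems

Claude

*Autonomous unpublished manuscript*

## Introduction and notations.

This paper studies the smoothness of a projected curve beyond the first order. Throughout, $H$ is a real Hilbert space with norm $\|\cdot\|$. It is also a vector lattice, its positive cone $K$ is closed, and

$$\langle x^+,x^-\rangle\le 0\qquad\text{for all }x\in H.\tag{D}$$

We call $K$ a *Dirichlet cone*. The positive cones of $H^1_0(\Omega)$, of $H^{1/2}(\partial\Omega)$ and of any symmetric Dirichlet space, with their energy norms, are examples. We write $|x|=x^++x^-$ and $K^*=\{y:\langle y,k\rangle\ge0\ \forall k\in K\}$. The projection $P$ on $K$ is characterized by

$$Px\in K,\qquad Px-x\in K^*,\qquad\langle Px-x,Px\rangle=0 .$$

For $x\in L^2(\mathbb R^d;H)$ we put $[x]_s^2=\int|\xi|^{2s}\|\hat x(\xi)\|^2d\xi$, and $H^s(\mathbb R^d;H)$ consists of those $x$ for which this is finite. In §§ I and II, $C$ denotes absolute constants and $C_s$ constants depending only on $s$.

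Haraux [13] proved that $u(t)=Pg(t)$ is right-differentiable wherever $g$ is; see also Mignot [15]. The derivative is the projection of $d^+g/dt$ on a cone which moves with the contact set, and in general one has no control of this motion. We show that the derivative nevertheless keeps almost half a derivative of its own.

THEOREM. *Let $0\le s<3/2$. For every Dirichlet cone, every $d$ and every $g\in H^s(\mathbb R^d;H)$,*

$$[Pg]_s\le C_s[g]_s .$$

For $s\le1$ this only says that $P$ is a contraction. For $s=3/2$ it fails in every $H\neq\{0\}$. For $s>1$ it does not follow from polyhedricity, since no uniform bound exists for polygons in the plane.

In § I we prove that the derivative of $t\mapsto P(v+tz)$ has quadratic variation at most $4\|z\|^2$. In § II we combine this with an inequality of Hardy type for curves in $K$ and obtain the theorem. We also give an estimate at the exponent $3/2$, under a domination hypothesis.

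In § III we take for $g(t)$ the translates of a function, which turns the theorem into a regularity result in the space variables. No hypothesis is made on the contact set. We obtain:

- a gain of any $s<3/2$ derivatives over the energy space, for the obstacle problem on $\mathbb R^N$ associated with $1+L$, where $L$ is an arbitrary symmetric Lévy operator and the datum has the corresponding regularity;
- a local version for operators of order $2\theta\le2$ with smooth variable coefficients and principal symbol of Lévy type: data in $H^{s-\theta}_{\rm loc}$ give solutions in $H^{s+\theta}_{\rm loc}$, in the sharp range $s<3/2$;
- $H^{5/2-\varepsilon}$ regularity for Signorini's problem on smooth domains of any dimension, with loads in $H^{1/2-\varepsilon}$. This holds for the scalar problem and, near interior points of the potential contact zone, for frictionless homogeneous isotropic elasticity.

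For $H=\mathbb R$ the theorem is the $L^2$ case of the truncation theorem of Bourdaud and Meyer [3] and Oswald [18]; see also [17], [20]. There $P$ acts pointwise, whereas in general it is a nonlocal solution operator.

For the Laplacian, Brezis [4] reached $H^{5/2-\varepsilon}$ in the obstacle problem with bounded loads of bounded variation. For Signorini's problem, difference quotients give $H^2$ ([5], [14]), which corresponds to $s=1$. The Hölder theory of these problems and of nonlocal ones is developed in [1], [2], [6], [7].

The Sobolev results near $5/2$ that I know for Signorini's problem depend on the structure of the free boundary. They concern plane problems with finitely many contact intervals ([16], [9]), or can be derived, for the homogeneous thin obstacle problem, from the Minkowski content bound of Focardi and Spadaro [12]. In finite element analysis, regularity between $H^2$ and $H^{5/2}$ is commonly taken as a hypothesis, as in [10].

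## I. The projection of a straight line.

We begin with three elementary facts. If $0\le a\le x^+$ and $0\le b\le x^-$, then $a$ and $b$ are the positive and negative parts of $a-b$, so

$$\langle a,b\rangle\le0.\tag{1}$$

Expanding $x=x^+-x^-$ gives

$$\|x^+\|^2\le\langle x,x^+\rangle,\qquad \|x^+\|^2+\|x^-\|^2\le\|x\|^2.\tag{2}$$

Finally, if $\mu\in K^*$ is orthogonal to $k\in K$, it is orthogonal to every $x$ such that $|x|$ is bounded by a multiple of $k$.

A continuous curve $v$ is called *convex* if it satisfies the convexity inequality for the order of $H$. Since $K^{**}=K$, this means that $\langle y,v(t)\rangle$ is convex for every $y\in K^*$. The slopes of a convex curve therefore increase as in the scalar case.

LEMMA 1. *$P(x+y)\le Px+Py$. In particular, $t\mapsto P(v+tz)$ is convex.*

PROOF. Put $u=P(x+y)$, $\tilde u=Px+Py$ and $k=(u-\tilde u)^+$. Since $0\le k\le u$, we have $\langle u-x-y,k\rangle=0$. Since $\tilde u-x-y\in K^*$, it follows that $\langle u-\tilde u,k\rangle\le0$. By (2), $k=0$. The second assertion follows because $P$ is positively homogeneous. ∎

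LEMMA 2. *Suppose that $g$ and $u=Pg$ are differentiable at an interior point $t$, with derivatives $z$ and $w$. Then $\langle w-z,k\rangle=0$ whenever $0\le k\le|w|$.*

PROOF. Put $\mu=u-g$. For $h>0$ write $w=(u(t+h)-u(t))/h+\varepsilon_h$, where $\|\varepsilon_h\|\to0$. Then

$$w^+\le u(t+h)/h+\varepsilon_h^+,\qquad w^-\le u(t)/h+\varepsilon_h^- .$$

Pair the first inequality with $\mu(t+h)$ and the second with $\mu(t)$, and let $h\to0$. We get $\langle\mu(t),w^\pm\rangle=0$. Thus the nonnegative function $\tau\mapsto\langle\mu(\tau),k\rangle$ vanishes at $t$, and so does its derivative. ∎

LEMMA 3. *Let $p\le q$ and $z\in H$. Put $a=q^+-p^+$ and $b=p^--q^-$, so that $q-p=a+b$. Then*

$$\|a\|^2\le\|z-p^+\|^2-\|z-q^+\|^2+2\langle q-z,a\rangle,\tag{3}$$

$$\|b\|^2\le\|z+q^-\|^2-\|z+p^-\|^2+2\langle z-p,b\rangle.\tag{4}$$

PROOF. We have

$$\|z-p^+\|^2-\|z-q^+\|^2=\|a\|^2+2\langle z-q,a\rangle-2\langle q^-,a\rangle .$$

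As $0\le a\le q^+$, (1) gives $\langle q^-,a\rangle\le0$, and (3) follows. Applying (3) to $(-q,-p,-z)$ gives (4). ∎

THEOREM 1. *Let $u(t)=P(v+tz)$, and let $w$ be its right derivative. There is a nondecreasing function $\Lambda$ on $\mathbb R$ such that*

$$\|w(t_2)-w(t_1)\|^2\le2\big(\Lambda(t_2)-\Lambda(t_1)\big)\quad(t_1<t_2),\qquad|\Lambda(t)|\le\|w(t)\|^2\le\|z\|^2.\tag{5}$$

*In particular, $\sum_i\|w(t_{i+1})-w(t_i)\|^2\le4\|z\|^2$ for every increasing sequence $(t_i)$.*

PROOF. The curve $u$ is Lipschitz with constant $\|z\|$, so it is differentiable on a set $D$ of full measure. By Lemma 1, $w$ is nondecreasing on $D$. On $D$ we set

$$\Lambda=\|z+w^-\|^2-\|z-w^+\|^2 .$$

Lemma 2 gives $\langle z,|w|\rangle=\langle w,|w|\rangle=\|w^+\|^2-\|w^-\|^2$. Hence $\Lambda=\|w^+\|^2-\|w^-\|^2$, and $|\Lambda|\le\|w\|^2$ by (2).

For $t_1<t_2$ in $D$, apply Lemma 3 with $p=w(t_1)$ and $q=w(t_2)$. Since $0\le a\le q^+$ and $0\le b\le p^-$, the last terms of (3) and (4) vanish by Lemma 2. Adding, we find

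$$\|a\|^2+\|b\|^2\le\Lambda(t_2)-\Lambda(t_1).$$

This proves (5) on $D$. By the Cauchy criterion, $w|_D$ has a strong limit from the right at every point. As $u$ is the integral of $w|_D$, this limit is the right derivative of $u$. Replacing $\Lambda$ by its limit from the right, we obtain (5) everywhere. ∎

We need a form of this result in which $\|z\|$ is replaced by the oscillation of $u$. Write

$$\Delta_rx(t)=x(t+r)-2x(t)+x(t-r).$$

LEMMA 4. *Let $u$ be as in Theorem 1. Let $I$ be a compact interval of length $R$, $I'$ its middle third, and $\delta$ the diameter of $u(I)$. Then*

$$\int_{I'}\|\Delta_ru\|^2dt\le C\,r^3R^{-2}\delta^2\qquad(0<r\le R/6).$$

PROOF. By a change of variable we may take $I=[-3,3]$. Put $\phi(\rho)=\Lambda(\rho)-\Lambda(-\rho)$, and let $2\le\rho<\rho+h\le3$. The mean of $w$ over $[\rho,\rho+h]$ has norm at most $\delta/h$. So (5) gives

$$\|w(\rho)\|^2\le2\delta^2h^{-2}+4\big(\Lambda(\rho+h)-\Lambda(\rho)\big).$$

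The interval $[-\rho-h,-\rho]$ gives the analogous bound for $w(-\rho)$. Since $\phi(\rho)\le\|w(\rho)\|^2+\|w(-\rho)\|^2$, we deduce

$$\phi(\rho)\le\tfrac45\big(\phi(\rho+h)+\delta^2h^{-2}\big).$$

Iterate this along $\rho_k=3-(9/10)^k$. As $\phi$ is bounded,

$$\phi(2)\le80\,\delta^2\sum_{k\ge0}(80/81)^k=C\delta^2 .$$

Finally, $\Delta_ru(t)=\int_{t-r}^t(w(\tau+r)-w(\tau))\,d\tau$, so that $\|\Delta_ru(t)\|^2\le2r^2(\Lambda(t+r)-\Lambda(t-r))$. For $r\le1$, the integral of the right side over $[-1,1]$ is at most $4r^3\phi(2)$. ∎

## II. The projection of a curve.

Let $g\in H^1(\mathbb R;H)$, $u=Pg$ and $\mu=u-g$. Then $u\in H^1(\mathbb R;H)$. To a compact interval $I$ we attach the vector space

$$Z(I)=\{y\in H:\ \langle\mu(t),|y|\rangle=0\ \ \forall t\in I\}.$$

In an obstacle problem, these are the functions which vanish wherever the obstacle exerts a force during $I$. For $x\in H^1(\mathbb R;H)$ we put

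$$\alpha_x(I)=\inf_{y\in H}\int_I\|x'-y\|^2dt,\qquad\beta(I)=\inf_{y\in Z(I)}\int_I\|u'-y\|^2dt .$$

Velocities in $Z(I)$ can be subtracted from the problem. Indeed, for $I=[t_0,t_0+R]$ and $y\in Z(I)$, let $\ell_y(t)=R|y|-(t-t_0)y$. On $I$ we have $0\le\ell_y\le2R|y|$. Hence $u+\ell_y$ lies in $K$ and is orthogonal to $\mu$, which means that

$$P(g+\ell_y)=u+\ell_y\quad\text{on }I,\tag{6}$$

with the same multiplier $\mu$.

PROPOSITION 1. *If $I$ has length $R$ and middle third $I'$, and $0<r\le R/6$, then*

$$\int_{I'}\|\Delta_ru\|^2dt\le C\big(R^2\alpha_g(I)+r^3R^{-1}\beta(I)\big).$$

PROOF. Let $\ell$ be the affine function which agrees with $g$ at the ends of $I$. Then $\|g-\ell\|^2\le R\alpha_g(I)$ on $I$. Fix $y\in Z(I)$ and put $U=P(\ell+\ell_y)$. By (6),

$$\|U-(u+\ell_y)\|^2\le R\,\alpha_g(I)\quad\text{on }I.\tag{7}$$

Since $(u+\ell_y)'=u'-y$, the square of the diameter of $U(I)$ is at most

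$$CR\Big(\alpha_g(I)+\int_I\|u'-y\|^2dt\Big).$$

Apply Lemma 4 to $U$, and return to $u$ by means of (7) and $\Delta_r\ell_y=0$. Taking the infimum over $y$ gives the result. ∎

We must now bound $\beta$ in terms of $\alpha_u$. The curve $u$ is no longer convex, but it has a convex minorant with no greater energy.

LEMMA 5. *Let $x\in H^1(I;H)$ take its values in $K$, and let $c\in H$. There is a convex curve $v\in H^1(I;H)$ with*

$$0\le v\le x,\qquad\int_I\|v'-c\|^2dt\le\int_I\|x'-c\|^2dt .$$

PROOF. Divide $I$ into $2^j$ intervals of length $h$, with nodes $t_k$. Minimize

$$h^{-1}\sum_k\|v_{k+1}-v_k-hc\|^2$$

subject to $v_0=x(t_0)$ and $0\le v_k\le x(t_k)$. The admissible set is closed and convex, and the functional is continuous, convex and coercive on it. So a minimizer exists. The choice $v_k=x(t_k)$ shows that the minimum is at most $\int_I\|x'-c\|^2$.

At an interior node put $e=v_{k+1}-2v_k+v_{k-1}$. The two terms which contain $v_k$ add up to

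$$(2h)^{-1}\big(\|v_{k+1}-v_{k-1}-2hc\|^2+\|e\|^2\big).$$

Replacing $v_k$ by $v_k\wedge\frac12(v_{k-1}+v_{k+1})$ is admissible and changes $e$ into $e^+$. By (2), minimality forces $e^-=0$. Thus the polygonal curve through the $v_k$ is convex.

These polygonal curves are bounded in $H^1(I;H)$. Let $v$ be a weak limit point as $j\to\infty$. Since $K$ is weakly closed, $v$ is convex and nonnegative, and $v\le x$ at the dyadic nodes. By continuity, $v\le x$ everywhere. The energy bound follows from weak lower semicontinuity. ∎

PROPOSITION 2. *If $I$ is divided into $m\ge2$ consecutive intervals $J_1,\dots,J_m$ of equal length, then*

$$\sum_{i=1}^m\beta(J_i)\le C\Big(\alpha_u(I)+\frac{\beta(I)}m\Big).$$

PROOF. Let $r$ be the length of the $J_i$, let $c$ be the mean of $u'$ on $I$, and write $\alpha=\alpha_u(I)=\int_I\|u'-c\|^2$. Take $v$ from Lemma 5 with $x=u$, and let $p_i$ be the mean of $v'$ on $J_i$. Then

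$$p_1\le\dots\le p_m,\qquad r\sum_i\|p_i-c\|^2\le\alpha .$$

Put $a_i=p_i^+-p_{i-1}^+$ for $i\ge2$. Inequality (3) with $z=c$, followed by Young's inequality, gives

$$\tfrac12\|a_i\|^2\le\|c-p_{i-1}^+\|^2-\|c-p_i^+\|^2+2\|p_i-c\|^2 .$$

Sum over $i$, and use $\|c-p_1^+\|\le2\|c\|+\|p_1-c\|$. We obtain

$$r\sum_i\|a_i\|^2\le16\,r\|c\|^2+4\alpha.\tag{8}$$

Define $y_1=y_m=0$, and $y_i=p_{i-1}^+-p_{i+1}^-$ for $1<i<m$. We claim that $y_i\in Z(J_i)$. Let $1<i<m$ and $t\in J_i$, and let $\tau$ be the left end of $J_{i-1}$. By convexity, and because $0\le v\le u$ and $t-\tau\ge r$,

$$p_{i-1}\le\frac{v(t)-v(\tau)}{t-\tau}\le\frac{u(t)}r .$$

Hence $p_{i-1}^+\le u(t)/r$. Using the right end of $J_{i+1}$, we find in the same way $p_{i+1}^-\le u(t)/r$. So $|y_i|\le2u(t)/r$, and the claim follows from $\langle\mu(t),u(t)\rangle=0$.

For $1<i<m$ we have $c-y_i=(c-p_{i+1})+a_i+a_{i+1}$. Therefore, by (8),

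$$\sum_i\beta(J_i)\le2\alpha+2r\sum_i\|c-y_i\|^2\le C\big(\alpha+r\|c\|^2\big)\le C\Big(\alpha+\frac1m\int_I\|u'\|^2dt\Big).$$

Now let $y\in Z(I)$. By (6), this inequality also applies to $u+\ell_y$, with the same spaces $Z(J_i)$. The substitution changes neither $\alpha$ nor the $\beta(J_i)$, because $Z(I)\subset Z(J_i)$. It replaces $u'$ by $u'-y$ in the last integral. Taking the infimum over $y$ ends the proof. ∎

THEOREM 2. *Let $0\le s<3/2$. If $g\in H^s(\mathbb R^d;H)$, then $Pg\in H^s(\mathbb R^d;H)$ and $[Pg]_s\le C_s[g]_s$. The constant depends neither on $d$ nor on the Dirichlet cone.*

PROOF. For a unit vector $e$, the integral of $[\,\cdot\,]_s^2$ over the restrictions of $x$ to the lines parallel to $e$ equals $\int|\xi\cdot e|^{2s}\|\hat x\|^2d\xi$. Averaging over $e$ reduces the theorem to $d=1$, with the same constant.

For $0<s\le1$ the seminorm is expressed by first differences, which $P$ does not increase. The case $s=0$ is clear. So let $1<s<3/2$. For $x\in H^1(\mathbb R;H)$, Plancherel's theorem gives

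$$[x]_s^2=c_s\int_0^\infty\|x'(\cdot+h)-x'\|_{L^2}^2\,h^{1-2s}dh=c_s'\int_0^\infty\|\Delta_rx\|_{L^2}^2\,r^{-1-2s}dr.\tag{9}$$

a) *A priori finiteness.* Suppose first that $g$ is polygonal, with compact support and finitely many corners. Then $u'$ is bounded and has compact support. The set of $t$ for which $[t,t+h]$ contains a corner has measure $O(h)$. For the other $t$ we apply (5) on each affine piece. This gives $\|u'(\cdot+h)-u'\|^2_{L^2}=O(\min(h,1))$, so $[u]_s<\infty$ by (9).

b) *A Hardy inequality.* For a nonnegative function $\gamma$ of intervals, put

$$\bar\gamma(R)=\sup_{\tau\in\mathbb R}\sum_{k\in\mathbb Z}\gamma\big([\tau+kR,\tau+(k+1)R]\big),\qquad S(\gamma)=\sum_{R\in2^{\mathbb Z}}R^{2-2s}\bar\gamma(R).$$

If $I$ has length $R$, then $\alpha_x(I)=(2R)^{-1}\iint_{I\times I}\|x'(t)-x'(\tau)\|^2dt\,d\tau$. Hence

$$\bar\alpha_x(R)\le R^{-1}\int_0^R\|x'(\cdot+h)-x'\|^2_{L^2}\,dh,\qquad S(\alpha_x)\le C_s[x]_s^2.\tag{10}$$

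Let $m\ge2$ be a power of $2$. Proposition 2 gives

$$\bar\beta(R)\le C\big(\bar\alpha_u(mR)+m^{-1}\bar\beta(mR)\big).$$

Let $S_\varepsilon$ be the part of the sum $S(\beta)$ with $R\ge\varepsilon$. It is finite, since $\bar\beta\le\|u'\|_{L^2}^2$ and $s>1$. Multiplying by $R^{2-2s}$ and summing, we get

$$S_\varepsilon\le Cm^{2s-2}S(\alpha_u)+Cm^{2s-3}S_\varepsilon .$$

Choose $m$, depending only on $s$, so that $Cm^{2s-3}\le\frac12$, and let $\varepsilon\to0$. With (10), this yields

$$S(\beta)\le C_s[u]_s^2.\tag{11}$$

c) *Absorption.* The middle thirds of the intervals of three shifted grids of step $R$ cover the line. So Proposition 1 gives

$$\|\Delta_ru\|_{L^2}^2\le C\big(R^2\bar\alpha_g(R)+r^3R^{-1}\bar\beta(R)\big)\qquad(r\le R/6).$$

Let $M\ge6$. Integrate over $R/(2M)<r\le R/M$ against $r^{-1-2s}dr$, and sum over $R\in2^{\mathbb Z}$. By (9), (10) and (11),

$$[u]_s^2\le C_s\big(M^{2s}[g]_s^2+M^{2s-3}[u]_s^2\big),$$

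where $C_s$ does not depend on $M$. For $M$ large, depending only on $s$, the last term can be absorbed thanks to a). This proves the estimate for polygonal $g$.

d) *Approximation.* Compactly supported polygonal curves are dense in $H^s(\mathbb R;H)$. Indeed, let $x$ be the difference between a smooth compactly supported curve and its polygonal interpolant of step $\eta$. Then $\|x\|_{L^2}\to0$ and $\|x'(\cdot+h)-x'\|_{L^2}^2=O(\min(h\eta,\eta^2))$, so $[x]_s^2=O(\eta^{4-2s})$.

If polygonal curves $g_k$ tend to $g$ in $H^s$, then $Pg_k\to Pg$ in $L^2$. Fatou's lemma concludes the proof. ∎

EXAMPLE 1. Let $k\in K\setminus\{0\}$ and $g(t)=\chi(t)\,tk$, where $\chi\ge0$ is a smooth cutoff equal to $1$ near $0$. Near $0$, the derivative of $Pg$ equals $k$ for $t>0$ and $-P(-k)$ for $t<0$. These differ, because $K\cap-K=\{0\}$. So $Pg\notin H^{3/2}$.

EXAMPLE 2. Let $P_j$ be the projection in $\mathbb R^2$ on the epigraph of the polygonal interpolant of $x^2/2$ with step $1/j$. This set is polyhedric in the sense of [13]. Put $u_j(t)=P_j(t,-1)$ for $0<t<1$.

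The normal cone at each vertex cuts from the line an interval of length at least $1/j$. Hence, for large $j$, $u_j'$ vanishes on a set whose measure is bounded below. On the other hand, $u_j$ converges uniformly to the projection on the parabola, whose speed is bounded below. By Rellich's theorem, $(u_j)$ is unbounded in $H^s(0,1)$ for every $s>1$.

At the exponent $3/2$, Theorem 1 extends to curves whose velocity is dominated in the dual order.

THEOREM 3. *Let $g\in C^2([0,T];H)$. Suppose that there is $\zeta\in C^1([0,T];H)$ with $\zeta(t)\pm g'(t)\in K^*$ for all $t$. Put*

$$M=\max\|g'\|+\max\|\zeta\|+\int_0^T(\|g''\|+\|\zeta'\|)\,dt .$$

*Then the right derivative $w$ of $u=Pg$ satisfies $\sum_i\|w(t_{i+1})-w(t_i)\|^2\le12M^2$ for every increasing sequence in $[0,T[$.*

PROOF. It suffices to take the $t_i$ in the set $D$ of interior points where $u$ is differentiable. Indeed, the bound on $D$ implies that $w|_D$ has limits from the right, and we then conclude as in Theorem 1.

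We first show that, on $D$,

$$y=\zeta-w^+\in K^*,\qquad\tilde y=\zeta-w^-\in K^* .$$

Let $k\in K$ and $\lambda>0$. Write $k=k_1+k_2$, with $k_1=k\wedge\lambda w^+$ and $k_2=(k-\lambda w^+)^+$. By (1), Lemma 2 and the hypothesis, which implies $\zeta\in K^*$,

$$\langle w^+,k_1\rangle\le\langle w,k_1\rangle=\langle g',k_1\rangle\le\langle\zeta,k_1\rangle\le\langle\zeta,k\rangle .$$

By (2), $\lambda\langle w^+,k_2\rangle\le\langle k,k_2\rangle-\|k_2\|^2\le\|k\|^2/4$. Letting $\lambda\to\infty$ gives $y\in K^*$. The proof for $\tilde y$ is the same, with $-w$ and $-g'$.

Next, Taylor's formula and Lemma 1, applied to Riemann sums, give

$$\Delta_hu(t)\ge-\int_{-h}^h(h-|\tau|)\,P(-g''(t+\tau))\,d\tau .$$

Put $\kappa(t)=\int_0^tP(-g'')\,d\tau$. Then $u+\int\kappa$ is convex, so $w+\kappa$ is nondecreasing on $D$.

Take $t_1<t_2$ in $D$, denote values at these points by subscripts, and put $k=\kappa_2-\kappa_1\in K$. From $w_1\le w_2+k$ we deduce

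$$y_1-y_2\ge\zeta_1-\zeta_2-k,\qquad\tilde y_2-\tilde y_1\ge\zeta_2-\zeta_1-k .$$

Since $y_2\in K^*$ and $\|y_2\|\le M$,

$$\|y_1-y_2\|^2=\|y_1\|^2-\|y_2\|^2-2\langle y_2,y_1-y_2\rangle\le\|y_1\|^2-\|y_2\|^2+2M\int_{t_1}^{t_2}(\|\zeta'\|+\|g''\|)\,dt .$$

So the quadratic variation of $y$ on $D$ is at most $3M^2$. The same holds for $\tilde y$, on exchanging the roles of the two points. As $w=\tilde y-y$, the theorem follows. ∎

## III. Applications to variational inequalities.

EXAMPLE 3. Let $\Omega\subset\mathbb R^N$ be any bounded open set. Give $H=H_0^1(\Omega)$ the scalar product $\int_\Omega a\nabla u\cdot\nabla v\,dx$, where the matrix $a$ is symmetric, bounded, measurable and uniformly elliptic. Let $u(t)\ge0$ be the solution of the obstacle problem with load $f(t)$. After extending $f$ to the line, Theorem 2 gives

$$f\in H^s(0,T;H^{-1}(\Omega))\ \Longrightarrow\ u\in H^s(0,T;H_0^1(\Omega))\qquad(0\le s<3/2).$$

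The same reasoning applies to the boundary problem of [13, Example 6], whose trace space is shown there to satisfy (D).

We turn to regularity in space. A *symmetric Lévy exponent* on $\mathbb R^N$ is a function

$$\psi(\xi)=Q\xi\cdot\xi+\int(1-\cos\xi\cdot y)\,J(dy),$$

where $Q$ is a nonnegative symmetric matrix and $J$ is a positive measure with $\int\min(1,|y|^2)\,J(dy)<\infty$. Put $L=\psi(D)$. Let $H_\psi$ be the space of real $v\in L^2(\mathbb R^N)$ for which

$$\|v\|_\psi^2=\int(1+\psi)|\hat v|^2d\xi=\int\big(v^2+|Q^{1/2}\nabla v|^2\big)dx+\frac12\iint\big(v(x+y)-v(x)\big)^2J(dy)\,dx$$

is finite. This is a Dirichlet space, so it satisfies (D). For $f$ in its dual, $u=P((1+L)^{-1}f)$ is the solution of

$$u\ge0,\qquad(1+L)u-f\ge0,\qquad\langle(1+L)u-f,u\rangle=0.\tag{12}$$

THEOREM 4. *Let $\psi$ be any symmetric Lévy exponent, and let $u\in H_\psi$ solve (12).*

a) *For $0\le s<3/2$, with the constant of Theorem 2,*

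$$\int|\xi|^{2s}(1+\psi)|\hat u|^2d\xi\le C_s^2\int|\xi|^{2s}(1+\psi)^{-1}|\hat f|^2d\xi .$$

b) *If $f\in H^2(\mathbb R^N)$, then for every unit vector $e$ and $0<h\le1$,*

$$\|\partial_eu(\cdot+he)-\partial_eu\|_\psi\le C\,h^{1/2}\|f\|_{H^2},$$

*where $C$ is an absolute constant.*

PROOF. Put $g=(1+L)^{-1}f$ and $\tau_tv=v(\cdot+te)$. The $\tau_t$ are isometries which preserve $K$, so they commute with $P$.

a) Assume that the right side is finite. Take $\chi\in C_c^\infty(\mathbb R)$ with $\chi\ge0$ and $\|\chi\|_{L^2}=1$, and put $G(t)=T^{-1/2}\chi(t/T)\,\tau_tg$. Then $PG(t)=T^{-1/2}\chi(t/T)\,\tau_tu$, and

$$[G]_s^2=\iint|\xi\cdot e+\lambda/T|^{2s}\,|\hat\chi(\lambda)|^2\,(1+\psi(\xi))\,|\hat g(\xi)|^2\,d\lambda\,d\xi .$$

The same formula holds for $PG$ and $u$. Apply Theorem 2 and let $T\to\infty$, using Fatou's lemma for $u$ and dominated convergence for $g$. This gives the inequality with $|\xi\cdot e|$ in place of $|\xi|$. It remains to average over $e$.

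b) The operator $(1+L)^{-1}:L^2\to H_\psi$ has norm at most $1$ and sends nonnegative functions into $K^*$. Moreover $|\partial_ef|\in H^1$. So Theorem 3 applies on $[0,2]$ to the curve $\tau_tg$, with

$$\zeta(t)=\tau_t(1+L)^{-1}|\partial_ef|,\qquad M\le C\|f\|_{H^2}.$$

Here $w(t)=\tau_t\partial_eu$. The points $t_i=ih$, $0\le i\le\lceil1/h\rceil$, provide at least $1/h$ increments of equal norm, which gives the result. ∎

REMARK. Suppose that $N=1$, $f\in H^2$ and $1+\psi\ge c|\xi|^{2\theta}$ with $c>0$ and $0<\theta<1$. Part b) with $h=1/\rho$ and the Cauchy–Schwarz inequality give $\int_{\rho\le|\xi|\le2\rho}|\xi\hat u|\,d\xi=O(\rho^{-\theta})$. Hence $u\in C^{1,\theta}$. In one dimension, the optimal Hölder exponent of the fractional obstacle problem [6] thus follows from a lower bound on the symbol alone.

We now pass to variable coefficients, using the standard calculus of pseudodifferential operators [22]. The norm of $H^r(\mathbb R^N)$ is written $\|\cdot\|_r$.

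THEOREM 5. *Let $\omega\subset\mathbb R^N$ be open, $0<\theta\le1$ and $0\le s<3/2$. Let $A$ be a real, properly supported, classical pseudodifferential operator of order $2\theta$ on $\omega$. Assume that its principal symbol $p(x,\xi)$ is positive for $\xi\neq0$ and is, for each $x$, a symmetric Lévy exponent. Suppose that $u\in H^\theta_{\rm loc}(\omega)$ and $f\in H^{s-\theta}_{\rm loc}(\omega)$ satisfy*

$$u\ge0,\qquad\nu:=Au-f\ge0,\qquad\langle\nu,\chi u\rangle=0\quad\forall\chi\in C_c^\infty(\omega).$$

*Then $u\in H^{s+\theta}_{\rm loc}(\omega)$.*

PROOF. We may increase $s$ from $0$ in finitely many steps of size at most $\min(1,2\theta)$. So we may assume that $u\in H^{s+\theta-1}_{\rm loc}\cap H^{s-\theta}_{\rm loc}$.

Fix $x_0\in\omega$ and put $L=p(x_0,D)$. Let $\mathcal S$ be the solution operator of (12) for this $L$. Since $P$ is a contraction, and by Theorem 4 a), there is $M$ such that

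$$\|\mathcal SF_1-\mathcal SF_2\|_\theta\le M\|F_1-F_2\|_{-\theta},\qquad\|\mathcal SF\|_{s+\theta}\le M\|F\|_{s-\theta}.$$

Choose $\eta\in C_c^\infty(\omega)$ with $0\le\eta\le1$ and $\eta=1$ near $x_0$. Take its support so small that $|p(x,\xi)-p(x_0,\xi)|\le|\xi|^{2\theta}/(4M)$ on it. The operator $B_0=\eta(A-L)\eta$ is classical, has a compactly supported kernel, and its principal symbol obeys the same bound. By Gårding's inequality, for each real $r$ there is a constant $c_r$ with

$$\|B_0y\|_{r-2\theta}\le\frac1{3M}\|y\|_r+c_r\|y\|_{r-1}.$$

Let $\Pi$ be the Fourier multiplier by the indicator function of $\{|\xi|>\rho\}$, and put $B=B_0\Pi$. For $\rho$ large, $B:H^r\to H^{r-2\theta}$ has norm at most $1/(2M)$, both for $r=\theta$ and for $r=s+\theta$.

Let $\chi\ge0$ be a smooth cutoff, equal to $1$ near $x_0$ and supported in the interior of $\{\eta=1\}$. For $v=\chi u$, a direct computation gives $(1+L)v+Bv=F+\chi\nu$, where

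$$F=\chi f+v+\eta[A,\chi]u+(1-\eta)Lv-B_0(1-\Pi)v .$$

We have $F\in H^{s-\theta}$. For the first three terms this follows from our assumptions, since $[A,\chi]$ has order $2\theta-1$. The fourth term belongs to every Sobolev space, because away from the origin the kernel of $L$ is smooth and homogeneous of degree $-N-2\theta$. So does the fifth, because $(1-\Pi)v$ does.

Since $v\ge0$, $\chi\nu\ge0$ and $\langle\chi\nu,v\rangle=0$, we have $v=\mathcal S(F-Bv)$. The map $y\mapsto\mathcal S(F-By)$ is a strict contraction of $H^\theta$. It preserves the set

$$\{y:\ \|y\|_{s+\theta}\le2M\|F\|_{s-\theta}\},$$

which is nonempty and closed in $H^\theta$. Its unique fixed point $v$ therefore lies in this set. ∎

An obstacle in $H^{s+\theta}_{\rm loc}$ is reduced to zero by subtraction. The hypothesis on $p$ is invariant under changes of coordinates, and it holds for $p=(a(x)\xi\cdot\xi)^\theta$ with $a$ smooth and positive definite. By pseudolocality, the theorem therefore applies on open subsets of a compact manifold, and also to $(-\Delta)^\theta$ acting on $H^\theta(\mathbb R^N)$.

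For $\theta=1$, it says that in the classical obstacle problem a load in $H^r_{\rm loc}$ gives a solution in $H^{2+r}_{\rm loc}$, for $-1\le r<1/2$.

EXAMPLE 4. Let $N=1$ and $0<\gamma,\gamma'\le1$. Let $A$ have symbol $(i\xi)^\gamma(-i\xi)^{\gamma'}$, and let $u=\chi(x)\,x_+^{1+\gamma}$, with $\chi$ a cutoff equal to $1$ near $0$. Comparing Fourier transforms at infinity, we find that near $0$

$$Au=\frac{\Gamma(2+\gamma)}{\Gamma(2-\gamma')}\,|x|^{1-\gamma'}\mathbf 1_{\{x<0\}}+\text{a smooth function}.$$

So $u$ solves an obstacle problem with a smooth load near $0$, and $u\notin H^{\gamma+3/2}$ there.

The choice $\gamma=\gamma'=\theta$ shows that Theorem 5 fails at $s=3/2$, for every $\theta$. The choice $\gamma+\gamma'=1$ gives a multiple of the half-Laplacian with a drift, studied in [11]. The gain over $H^{1/2}$ is then less than $1+\gamma$, so the symmetry hypothesis cannot be dropped.

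In the last two results, $\Omega\subset\mathbb R^N$ is bounded, $N\ge2$, the boundary $\Gamma$ is of class $C^\infty$, and $n$ is the outer normal. We use the usual Sobolev estimates for linear elliptic boundary problems. We also use the fact that their Dirichlet-to-Neumann maps are classical pseudodifferential operators, with principal symbols given by the corresponding half-space problems [22].

COROLLARY 1. *Let $1\le s<3/2$, $f\in H^{s-1}(\Omega)$ and $\varphi\in H^{s-1/2}(\Gamma)$. The solution $u\in H^1(\Omega)$ of*

$$-\Delta u+u=f\ \text{ in }\Omega,\qquad u\ge0,\quad\partial_nu\ge\varphi,\quad u\,(\partial_nu-\varphi)=0\ \text{ on }\Gamma$$

*belongs to $H^{1+s}(\Omega)$.*

PROOF. Let $u_0\in H^{1+s}(\Omega)$ solve the same equation with zero boundary values. Let $A$ be the Dirichlet-to-Neumann map of $1-\Delta$; its principal symbol is $|\xi|$, in the metric of $\Gamma$. The trace $v$ of $u$ satisfies

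$$\partial_nu-\varphi=Av-(\varphi-\partial_nu_0),\qquad\varphi-\partial_nu_0\in H^{s-1/2}(\Gamma).$$

Theorem 5 with $\theta=1/2$ gives $v\in H^{s+1/2}(\Gamma)$. Hence $u\in H^{1+s}(\Omega)$. ∎

The classical local solution $\operatorname{Re}(x_1+ix_N)^{3/2}$ in the half-space $x_N>0$ shows that $H^{5/2}$ cannot be reached in general.

For elasticity, put $\sigma(u)=\lambda(\operatorname{div}u)\,\mathrm{Id}+G(\nabla u+\nabla u^{T})$, with constants $G>0$ and $N\lambda+2G>0$.

COROLLARY 2. *Let $1\le s<3/2$, $f\in H^{s-1}(\Omega;\mathbb R^N)$ and $\varphi\in H^{s+1/2}(\Gamma)$. Let $u\in H^1(\Omega;\mathbb R^N)$ satisfy $-\operatorname{div}\sigma(u)=f$. On $\Gamma$, put $T=\sigma(u)n$, $q=T\cdot n$ and $v=\varphi-u\cdot n$. Assume that on an open set $\Gamma_c\subset\Gamma$*

$$T=qn,\qquad v\ge0,\qquad q\le0,\qquad\langle q,\chi v\rangle=0\quad\forall\chi\in C_c^\infty(\Gamma_c).$$

*Then each point of $\Gamma_c$ has a neighbourhood $V$ such that $u\in H^{1+s}(\Omega\cap V;\mathbb R^N)$.*

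PROOF. For $T_1\in H^{-1/2}(\Gamma;\mathbb R^N)$, let $ET_1$ be the solution of $-\operatorname{div}\sigma(U)+U=0$ with traction $T_1$. Then $u=u_0+ET$, where $u_0\in H^{1+s}$ solves the problem with right side $f+u$ and zero traction.

The scalar operator $\mathcal Rq_1=n\cdot E(q_1n)|_\Gamma$ is real and classical of order $-1$. By Korn's inequality and the trace theorem, it is coercive on $H^{-1/2}(\Gamma)$. The half-space problem is the same at every boundary point and is invariant under orthogonal maps of the tangent space. So the principal symbol of $\mathcal R$ is $c/|\xi|$, with a constant $c>0$. Consequently $A=\mathcal R^{-1}$ is classical, with principal symbol $|\xi|/c$.

Since $T-qn$ vanishes on $\Gamma_c$, pseudolocality gives $u\cdot n=\mathcal Rq+h$, with $h\in H^{1/2}(\Gamma)\cap H^{s+1/2}_{\rm loc}(\Gamma_c)$. Thus

$$-q=Av-A(\varphi-h),\qquad A(\varphi-h)\in H^{s-1/2}_{\rm loc}(\Gamma_c).$$

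Theorem 5 gives $v\in H^{s+1/2}_{\rm loc}(\Gamma_c)$. Therefore $T=qn$ belongs to $H^{s-1/2}_{\rm loc}(\Gamma_c)$, and local regularity for the traction problem completes the proof. ∎

Several ingredients above are borrowed. Lemma 1 is the classical comparison principle, and the resulting convexity was used to differentiate solution operators by Christof [8]. The iteration in Lemma 4 is Widman's hole-filling device. The reduction of elastic contact to a scalar boundary inequality goes back to Schumann [21]; its link with the half-Laplacian is used in [1] and [19].
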